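# On Local Linear Regression with Unknown Principal Axes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan, Gasser, Gijbels, Brockmann and Engel found the linear minimax risk for estimating a regression surface at a point, when the error of its linear approximation at that point is bounded by a known quadratic form. Their risk involves only the determinant of the form, but their estimator needs its principal axes. We determine what can be achieved when the eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ are known and the axes are not. The errors are Gaussian with known variance, and the design density is continuous, compactly supported and positive at the point.

For linear estimators, each eigenvalue has to be replaced by the average eigenvalue. For arbitrary estimators, if at least half of the eigenvalues are positive, $\lambda_l$ has to be replaced by $(\lambda_l+\lambda_{d+1-l})/2$ and a logarithmic factor enters. This gives the order of the minimax risk, also for eigenvalues varying moderately with the sample size, and the exact constant when the logarithmic factor diverges. In the plane, the local linear fit with a scalar bandwidth is at least 92% efficient among all estimators, however eccentric the form. For a fixed form of rank $s<d/2$, the minimax risk is asymptotic to an explicit constant times $(\log n/n)^{4/(2s+4)}$, so that the effective dimension doubles.

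**Key words.** Bandwidth matrix, exact constant, local linear regression, minimax risk, structural adaptation, union of convex classes.

**Abbreviated title.** Unknown principal axes.

**AMS subject classification.** Primary 62G08. Secondary 62C20.

## 1 Introduction

A multivariate smoother gains from stretching its window along directions in which the regression surface bends little. These directions are seldom known. We ask how much of the gain can be recovered from the data, in the minimax sense.

Let $d\ge2$ and
$$Y_k=m(X_k)+e_k,\qquad k=1,\dots,n,$$
where the $X_k\in\mathbb R^d$ are independent with density $f$. The target is $m(0)$. The following is assumed throughout.

**Condition A**

(a) The $e_k$ are independent $N(0,\sigma^2)$ variables, independent of the design, and $\sigma$ is known.

(b) The density $f$ is continuous on $\mathbb R^d$, has compact support, and satisfies $f(0)>0$.

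For a nonnegative definite matrix $A$ with determinant $|A|$, put $q_A(u)=\frac12u^TAu$ and
$$\mathcal C(A)=\{m:\ |m-\varphi|\le q_A\text{ on }\mathbb R^d\text{ for some affine function }\varphi\}.$$
For a class $\mathcal C$, let $R(n,\mathcal C)$ be the minimax mean squared error for $m(0)$, conditionally on the design. Let $R_L(n,\mathcal C)$ be its analogue for linear estimators. We will often use the identity
$$\int_{\mathbb R^D}(x-q_A)_+^2=a_D|A|^{-1/2}x^{(D+4)/2},\qquad a_D=\frac{2(2\pi)^{D/2}}{\Gamma(D/2+3)},\tag{1.1}$$
valid for $x\ge0$ and positive definite $D\times D$ matrices $A$.

Extending Fan (1993), Fan, Gasser, Gijbels, Brockmann and Engel (1997, Theorem 6) proved that, for positive definite $A$,
$$R_L(n,\mathcal C(A))=r_d(A)\{1+o_P(1)\},\qquad r_d(A)=p^p(1-p)^{1-p}\left\{\frac{\sigma^2|A|^{1/2}}{a_d\,nf(0)}\right\}^{p},\tag{1.2}$$
where $p=4/(d+4)$. This risk is attained by the local linear fit with Epanechnikov weights $(\delta-q_A(X_k))_+$, for a suitable $\delta\asymp n^{-2/(d+4)}$. Its efficiency among all estimators, in root mean squared error, is at least 89.4%.

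Rotating $A$ leaves (1.2) unchanged, although it changes the estimator. One may therefore hope to improve the theorem by estimating the rotation, as data-driven choices of the window shape try to do (see Ormoneit and Hastie (2000)). Let $C\neq0$ be nonnegative definite with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, and consider
$$\mathcal C^*=\bigcup_{O\text{ orthogonal}}\mathcal C(OCO^T).$$
We may and do take $C$ diagonal. Zero eigenvalues, which Fan et al. set aside, are allowed.

Earlier work suggests that the axes should come cheaply. For single index models, Goldenshluger and Lepski (2008) and Lepski and Serdyukova (2014) adapt to the unknown direction at a logarithmic price. Serdyukova (2026) gives lower bounds with a logarithmic factor for multi-index models and for anisotropy in an unknown frame. Those structures hold throughout a region. The class $\mathcal C(A)$, of the type introduced by Sacks and Ylvisaker (1978), restricts the expansion at one point only, and we will see that the price can then be a power of $n$.

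The closest general results concern finite unions of convex classes. Cai and Low (2004) extend the modulus of continuity method of Donoho and Liu (1991) to such unions. Juditsky and Nemirovski (2020) combine pairwise linear estimators by a max–min rule. In both papers the general upper and lower bounds differ by a factor that grows with the number of classes. We borrow their pairwise statistics. Our contribution is to solve the extremal problem over rotations, to find the logarithmic factor, and to obtain the exact constant whenever that factor diverges. The last step needs a new way of combining pairwise tests.

Section 2 treats linear estimators and the bivariate case. Section 3 presents the testing result, and Section 4 the main theorems. The longer proofs are in the Appendix.

## 2 Linear smoothers and the bivariate case

Put $\bar\lambda=d^{-1}\sum_l\lambda_l$. Linear estimators gain nothing from anisotropy of unknown orientation.

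**Theorem 1.** *Under Condition A, for fixed $C$,*
$$R_L(n,\mathcal C^*)=r_d(\bar\lambda I)\{1+o_P(1)\}.$$
*This risk is attained by the local linear fit with spherical Epanechnikov weights and a scalar bandwidth.*

Our lower bounds for general estimators all come from one construction. Write $\operatorname{soft}(y,z)=\operatorname{sgn}(y)(|y|-z)_+$, and let $\|\cdot\|$ be the Euclidean or operator norm.

**Lemma 1.** *Let $\varphi$ be affine with $\varphi(0)=\delta>0$. For a $d\times d$ matrix $W$ with $\|W\|\le1$, put $M_W=(C+WCW^T)/2$ and*
$$m_0=\varphi-\operatorname{soft}(2\varphi,q_C),\qquad g_W=\operatorname{soft}(\varphi,q_{M_W}),\qquad m_W=m_0+2g_W.$$
*Then $m_0,m_W\in\mathcal C^*$, $m_0(0)=-\delta$ and $m_W(0)=\delta$.*

**Proof.** We have $|m_0+\varphi|\le q_C$, and
$$|m_W-\varphi|=|\operatorname{soft}(2\varphi,q_C+q_{WCW^T})-\operatorname{soft}(2\varphi,q_C)|\le q_{WCW^T}.$$
The ordered eigenvalues of $WCW^T$ are at most those of $C$. Hence $WCW^T\preceq OCO^T$ for some orthogonal $O$. □

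For constant $\varphi$, the two functions differ only where both $q_C$ and $q_{WCW^T}$ are small, that is, in the intersection of two windows. We take for $W$ the permutation matrix $J$ that reverses the coordinates. Then
$$M_J=\operatorname{diag}(\mu_1,\dots,\mu_d),\qquad \mu_l=\tfrac12(\lambda_l+\lambda_{d+1-l}).$$
Put $\kappa=\lceil d/2\rceil$. The matrix $M_J$ is nonsingular exactly when $\lambda_\kappa>0$.

**Theorem 2.** *Under Condition A, for fixed $C$ with $\lambda_\kappa>0$,*
$$R(n,\mathcal C^*)\ge\frac{0.449}{p^p(1-p)^{1-p}}\;r_d(M_J)\{1+o_P(1)\}.$$
*In particular, for $d=2$ and every fixed $C\ne0$,*
$$R(n,\mathcal C^*)\ge(0.92)^2R_L(n,\mathcal C^*)\{1+o_P(1)\}.$$

Thus in the plane no data-driven bandwidth matrix, and no other method, can lower the maximal root mean squared error of the circular window by more than 8% asymptotically. By contrast, knowing the axes reduces the risk by an arbitrarily large factor as $\lambda_2/\lambda_1\to0$.

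## 3 Testing a row against a column

Suppose that we must decide whether $m(0)$ is large or small. Let row $i$ of an array stand for "large, with the $i$th orientation", and column $j$ for "small, with the $j$th orientation". The entry $(i,j)$ is the statistic that tests one against the other. Many pairs of windows have nearly the same intersection, so many entries share their noise. This leads to the following problem.

Let $\mathcal I$ be a finite set, and let each pair $(i,j)\in\mathcal I^2$ carry a *label* $M_{ij}$ from a set $\mathcal M$. We observe
$$Z_{ij}=z_{ij}+\xi_{M_{ij}},$$
where $(\xi_M)_{M\in\mathcal M}$ is centred Gaussian with unit variances and known covariances. Given numbers $\tau_M>0$, write $\tau_{ij}=\tau_{M_{ij}}$. The hypotheses are
$$H_+:\ \text{for some } i,\ z_{ij}\ge\tau_{ij}\text{ for all }j;\qquad H_-:\ \text{for some } j,\ z_{ij}\le-\tau_{ij}\text{ for all }i.$$
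All other means are arbitrary. A *line* is a row or a column.

**Theorem 3.** *Consider a sequence of such problems with a parameter $\Lambda\to\infty$. Suppose that, for fixed $\varepsilon\in(0,1)$ and $c>0$:*

*(a) $\log|\mathcal I|=O(\Lambda)$, and $\tau_M^2\ge\Lambda/4$ for all $M$;*

*(b) for each $M$, at most $\Lambda^c$ labels $M'$ satisfy $|\operatorname{Cov}(\xi_M,\xi_{M'})|>\Lambda^{-5}$;*

*(c) the sum of $\exp\{-2(1-\varepsilon)\tau_M^2\}$ over the distinct labels of a line tends to zero, uniformly over lines.*

*Then there is a randomized test whose error probabilities tend to zero uniformly over $H_+$ and $H_-$.*

Suppose that each line has $N$ labels with independent noises and a common $\tau$. The max–min rule looks for a row that is positive throughout, and it needs $\tau^2$ to be about $2\log N$. Condition (c) asks only for a little more than $\frac12\log N$, which saves a factor of four in sample size. The idea is to spend a negligible part of the data on assigning each pair that is still in dispute to its row or to its column, in such a way that no line receives many labels.

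## 4 Minimax risk in higher dimensions

### 4.1 At least half of the eigenvalues positive

To display the dependence on the eigenvalues, we let them vary with $n$. For $\lambda_\kappa>0$, define
$$\Lambda=\sum_{a=1}^d\sum_{l=1}^d\log\Big(1+\frac{\lambda_a}{\mu_l}\Big),\qquad \delta_n^2=\left\{\frac{\sigma^2\Lambda\,(\mu_1\cdots\mu_d)^{1/2}}{4a_d\,nf(0)}\right\}^{4/(d+4)}.\tag{4.1}$$
Up to constants depending on $d$, the factor $\Lambda$ equals $\log(1+\lambda_1/\lambda_\kappa)$.

**Theorem 4.** *Assume Condition A. Let $C=C_n$ satisfy $\lambda_\kappa>0$, $\delta_n/\lambda_\kappa\to0$ and $\lambda_1\delta_n\to0$. Then $R(n,\mathcal C^*)/\delta_n^2$ and its reciprocal are both $O_P(1)$. If moreover $\lambda_1/\lambda_\kappa\to\infty$, then*
$$R(n,\mathcal C^*)=\delta_n^2\{1+o_P(1)\}.$$

The first three conditions hold for every fixed $C$ of rank at least $d/2$. The last can hold only if $d\ge3$.

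Three different means of the eigenvalues have now appeared. Known axes lead to the geometric mean. Unknown axes and linear estimators lead to the arithmetic mean. Unknown axes and arbitrary estimators lead to the geometric mean of the pairwise averages $\mu_l$.

Consequently the eigenvalues below $\lambda_\kappa$ affect the risk only by a bounded factor. Moreover, $r_d(\bar\lambda I)/\delta_n^2$ stays bounded if and only if $\lambda_1/\lambda_\kappa$ does. For an example, let $C=\operatorname{diag}(1,t_n,t_n)$ with $t_n\to0$ slowly. The determinant $t_n^2$ is replaced by $\mu_1\mu_2\mu_3\sim t_n/4$, and $\Lambda\sim\log(1/t_n)$.

### 4.2 Low rank

Now let $C$ be fixed, of rank $s<d/2$. The intersection of two windows no longer shrinks to a point, and the design enters through its sections. Put
$$f_*=\min_V\ \min_{b\in V}\int_V|1+b^Tv|^{s+2}f(v)\,dv,\tag{4.2}$$
where $V$ ranges over the linear subspaces of dimension $d-2s$. By Condition A(b), the integral is positive, is continuous in $(V,b)$, and tends to infinity with $\|b\|$ uniformly in $V$. Hence the minimum is attained and $f_*>0$. For even $f$ one may take $b=0$.

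**Theorem 5.** *Assume Condition A, and let $C$ be fixed with rank $s$, $1\le s<d/2$. Then $R(n,\mathcal C^*)=\delta_n^2\{1+o_P(1)\}$, where now*
$$\delta_n^2=\left\{\frac{s(d-2s)\,(s+1)!\;\lambda_1\cdots\lambda_s\,\sigma^2}{8(4\pi)^sf_*}\;\frac{\log n}{n}\right\}^{2/(s+2)}.\tag{4.3}$$

With one curved direction and $d\ge3$, this reads
$$R(n,\mathcal C^*)=\left\{\frac{(d-2)\lambda_1\sigma^2\log n}{16\pi f_*\,n}\right\}^{2/3}\{1+o_P(1)\}.$$

If the axes are known, the local linear fit with weights $(\delta-q_{C+\delta I})_+$ has bias $O_P(\delta)$ and variance $O_P(n^{-1}\delta^{-s/2})$. It therefore achieves the $s$-dimensional rate. Table 1 compares the three situations.

**Table 1.** *Orders of the maximal risk for a fixed $C$ of rank $s$*

| | Axes known, local linear fit | Axes unknown, best linear estimator | Axes unknown, best estimator |
|---|---|---|---|
| $2s<d$ | $n^{-4/(s+4)}$ | $n^{-4/(d+4)}$ | $(\log n/n)^{4/(2s+4)}$ |
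| $2s\ge d$ | $n^{-4/(s+4)}$ | $n^{-4/(d+4)}$ | $n^{-4/(d+4)}$ |

**Remark.** Classes like $\mathcal C(A)$ have been criticized for containing discontinuous functions; see Armstrong and Kolesár (2020). Such functions are not the cause of the loss. Up to constants, the lower bounds in Theorems 4 and 5 hold for infinitely differentiable members of $\mathcal C^*$ whose Hessian is $O(\lambda_1)$ everywhere. This is shown in Appendix A.4.3.

### 4.3 An estimator of the right order

Put $\rho=\lambda_\kappa$ in the setting of Theorem 4, and $\rho=\delta_n$ in that of Theorem 5. Fix $\eta\in(0,1]$, and let $\{O_i:i\in\mathcal I\}$ be a smallest $\eta\rho/(2\lambda_1)$-net of the orthogonal group. Set
$$H=C+\eta\rho I,\qquad A_i=O_iHO_i^T,\qquad \bar A_{ij}=\tfrac12(A_i+A_j).$$
For $\delta\asymp\delta_n$, let $T_{ij}$ be the local linear estimator with weights $(\delta-q_{\bar A_{ij}}(X_k))_+$.

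**Theorem 6.** *Under the conditions of the first assertion of Theorem 4, or those of Theorem 5, the estimator $\widetilde m=\max_i\min_jT_{ij}$ has maximal risk $O_P(\delta_n^2)$ over $\mathcal C^*$.*

The exact constants are approached by refining $\widetilde m$ with the tests of Theorem 3. That refinement is a theoretical construction and uses the value of $\delta_n$. When $\lambda_1/\lambda_\kappa$ stays bounded we do not determine the exact constant.

## References

Armstrong, T.B. and Kolesár, M. (2020). Simple and honest confidence intervals in nonparametric regression. *Quantitative Economics*, **11**, 1–39.

Cai, T.T. and Low, M.G. (2004). Minimax estimation of linear functionals over nonconvex parameter spaces. *Ann. Statist.*, **32**, 552–576.

Donoho, D.L. and Liu, R.C. (1991). Geometrizing rates of convergence, III. *Ann. Statist.*, **19**, 668–701.

Fan, J. (1993). Local linear regression smoothers and their minimax efficiencies. *Ann. Statist.*, **21**, 196–216.

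Fan, J., Gasser, T., Gijbels, I., Brockmann, M. and Engel, J. (1997). Local polynomial regression: optimal kernels and asymptotic minimax efficiency. *Ann. Inst. Statist. Math.*, **49**, 79–99. Theorem numbers refer to the preprint, *On nonparametric estimation via local polynomial regression*.

Fiedler, M. (1971). Bounds for the determinant of the sum of Hermitian matrices. *Proc. Amer. Math. Soc.*, **30**, 27–31.

Gebelein, H. (1941). Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. *Z. Angew. Math. Mech.*, **21**, 364–379.

Goldenshluger, A. and Lepski, O. (2008). Universal pointwise selection rule in multivariate function estimation. *Bernoulli*, **14**, 1150–1190.

Ingster, Yu.I. and Suslina, I.A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, New York.

Juditsky, A. and Nemirovski, A. (2020). Near-optimal recovery of linear and N-convex functions on unions of convex sets. *Information and Inference*, **9**, 423–453.

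Lepski, O. and Serdyukova, N. (2014). Adaptive estimation under single-index constraint in a regression model. *Ann. Statist.*, **42**, 1–28.

Ormoneit, D. and Hastie, T. (2000). Optimal kernel shapes for local linear regression. *Advances in Neural Information Processing Systems*, **12**.

Rasines, D.G. and Young, G.A. (2023). Splitting strategies for post-selection inference. *Biometrika*, **110**, 597–614.

Sacks, J. and Ylvisaker, D. (1978). Linear estimation for approximately linear models. *Ann. Statist.*, **6**, 1122–1137.

Serdyukova, N. (2026). Pointwise minimax lower bounds under a multi-index constraint: the price of an unknown orientation. arXiv:2610.19208.

## Appendix — Proofs

We write $\langle g,h\rangle_n=\sum_kg(X_k)h(X_k)$ and $\|g\|_n^2=\langle g,g\rangle_n$.

### A.1 Proof of Theorem 1

As in Cai and Low (2004), we pass to the convex hull. Let $C_1,\dots,C_d$ be obtained by cyclically permuting the diagonal of $C$. A function in $\mathcal C(\bar\lambda I)$ has the form $\varphi+\psi q_{\bar\lambda I}$ with $|\psi|\le1$. It is thus the average of the functions $\varphi+\psi q_{C_a}\in\mathcal C^*$. The risk of a linear estimator is convex in $m$, so $R_L(n,\mathcal C^*)\ge R_L(n,\mathcal C(\bar\lambda I))$.

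Conversely, let $\sum_kw_kY_k$ be the local linear estimator that attains (1.2) for $A=\bar\lambda I$. It reproduces affine functions. Its maximal bias over any $\mathcal C(A)$ is therefore
$$\sum_k|w_k|q_A(X_k)=\tfrac12\operatorname{tr}\Big(A\sum_k|w_k|X_kX_k^T\Big).$$
By the law of large numbers and the spherical symmetry of the kernel, the last sum is a scalar multiple of $I+o_P(1)$. All the matrices $OCO^T$ have the same trace as $\bar\lambda I$. Hence the maximal risks over $\mathcal C^*$ and $\mathcal C(\bar\lambda I)$ agree up to a factor $1+o_P(1)$, and (1.2) completes the proof. □

### A.2 Proof of Theorem 2

Apply Lemma 1 with $W=J$ and $\varphi\equiv\delta$, where
$$a_d\,nf(0)|M_J|^{-1/2}\delta^{(d+4)/2}=\sigma^2.$$
By (1.1), $\tau^2=\|g_J\|_n^2/\sigma^2$ has mean $1+o(1)$ and variance $O(\delta^2)$. Give prior probability $1/2$ to each of $m_0$ and $m_J$. By sufficiency, we must estimate $\pm\delta$ from one $N(\pm\tau,1)$ observation. With $Z$ standard normal, the Bayes risk is
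$$\delta^2e^{-\tau^2/2}\,\mathrm E\{1/\cosh(\tau Z)\}.$$
At $\tau=1$ the coefficient of $\delta^2$ is $0.4496$ to four decimals. Since $r_d(M_J)=p^p(1-p)^{1-p}\delta^2$, the first claim follows. For $d=2$ we have $M_J=\bar\lambda I$ and $p^p(1-p)^{1-p}=2^{2/3}/3<0.53$, and $0.449/0.53>(0.92)^2$. □

### A.3 Proof of Theorem 3

**Splitting the observation.** We use the familiar device of adding and subtracting noise; see, for example, Rasines and Young (2023). Let $Q=\lceil\Lambda^{5/2}\rceil$, $\omega_1=\dots=\omega_Q=\Lambda^{-3}$, and $\omega_0=1-Q\Lambda^{-3}\to1$. Let $\Sigma$ be the covariance matrix of the array $Z$. Draw independent arrays $\zeta_r\sim N(0,\Sigma/\omega_r)$ and put
$$Z^{(r)}=Z+\zeta_r-\sum_{r'=0}^Q\omega_{r'}\zeta_{r'},\qquad r=0,\dots,Q.$$
A covariance computation shows that the $Z^{(r)}$ are independent, with laws $N(z,\Sigma/\omega_r)$.

**The rounds.** Put $\gamma=1/(8\Lambda)$ and $L=\Lambda^{c+5}$. We maintain a set $\mathcal P$ of open pairs, initially $\mathcal I^2$, and for each line a list of labels, initially empty. A subscript $\ell$ denotes the part of a set of pairs that lies in the line $\ell$. Round $r=1,\dots,Q$ has three steps.

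1. Call a label *heavy* for $\ell$ if more than $|\mathcal P_\ell|/L$ pairs of $\mathcal P_\ell$ carry it. Add the heavy labels to the list of $\ell$. Let $\mathcal F$ consist of the open pairs whose label is heavy neither for their row nor for their column.

2. Let $S_\ell$ be the sum of $\operatorname{sgn}Z_{ij}^{(r)}$ over $\mathcal F_\ell$ if $\ell$ is a row, and minus this sum if $\ell$ is a column. *Reject* $\ell$ if $S_\ell<3\gamma|\mathcal F_\ell|-\gamma|\mathcal P_\ell|$.

3. Replace $\mathcal P$ by the set $\mathcal P'$ of pairs in $\mathcal F$ neither of whose lines is rejected.

The final lists have at most $QL$ members each, and they are independent of $Z^{(0)}$.

**No pair stays open.** The scores of all lines sum to zero. Also $S_\ell\ge-|\mathcal F_\ell|$, so a rejected line falls short of its threshold by at most $2|\mathcal F_\ell|$. Each pair lies in two lines, and therefore
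$$0\ge6\gamma|\mathcal F|-2\gamma|\mathcal P|-2\sum_{\ell\text{ rejected}}|\mathcal F_\ell|\ge6\gamma|\mathcal F|-2\gamma|\mathcal P|-4(|\mathcal F|-|\mathcal P'|).$$
As $|\mathcal F|\le|\mathcal P|$, this gives $|\mathcal P'|\le(1-\gamma)|\mathcal P|$, whatever the data. By (a), $|\mathcal I|^2e^{-\gamma Q}<1$ for large $\Lambda$. Thus in the end every pair either has a rejected line, or has its label on the list of one of its lines.

**The true line is not rejected.** By symmetry, consider a row $\ell$ as in $H_+$, and condition on the earlier rounds. With $\Phi$ the standard normal distribution function, its entries satisfy
$$\mathrm E\operatorname{sgn}Z_{ij}^{(r)}\ge2\Phi\{1/(2\Lambda)\}-1\ge3\gamma$$
for large $\Lambda$. Hence $\mathrm ES_\ell\ge3\gamma|\mathcal F_\ell|$.

Each pair of $\mathcal F_\ell$ has absolute correlation above $\Lambda^{-5}$ with at most $\Lambda^c|\mathcal P_\ell|/L$ pairs of $\mathcal F_\ell$, by (b) and the definition of $\mathcal F$. Functions of two jointly Gaussian variables are no more correlated, in absolute value, than the variables themselves (Gebelein (1941)). Thus $\operatorname{Var}S_\ell\le2\Lambda^{-5}|\mathcal P_\ell|^2$. By Chebyshev's inequality, the probability that $\ell$ is ever rejected is at most $2Q\Lambda^{-5}/\gamma^2\to0$.

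**The decision.** *Accept* row $i$ if it was never rejected and
$$Z_{ij}^{(0)}\ge-(1-\varepsilon)\tau_{ij}\ \text{ for all }j,\qquad Z_{ij}^{(0)}>(1-\varepsilon)\tau_{ij}\ \text{ whenever }M_{ij}\text{ is on its list}.$$
Accept columns by the same rule applied to $-Z^{(0)}$. Decide for $H_+$ exactly when some row is accepted.

A row and a column cannot both be accepted. Indeed, their common label would be on the list of one of them, whose second condition contradicts the first condition of the other. It thus suffices to show that the true line is accepted with probability tending to one.

The true line violates the first condition with probability at most $\sum\exp\{-\omega_0(2-\varepsilon)^2\tau_M^2/2\}$, the sum being over its distinct labels. Eventually $\omega_0(2-\varepsilon)^2\ge4(1-\varepsilon)$, so this tends to zero by (c). It violates the second condition with probability at most $QL\exp(-\omega_0\varepsilon^2\Lambda/8)\to0$. □

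### A.4 Proofs of Theorems 4–6

#### A.4.1 Preparations

Call the settings of Theorems 4 and 5 Case I and Case II. In Case I put $D=d$, $\Pi=\mu_1\cdots\mu_d$ and $f_*=f(0)$. In Case II put
$$D=2s,\qquad\Pi=4^{-s}(\lambda_1\cdots\lambda_s)^2,\qquad\Lambda=\frac{s(d-2s)}{s+2}\log n.$$
In both cases $\delta_n\to0$, and (4.1) and (4.3) take the common form
$$4a_D\,nf_*\Pi^{-1/2}\delta_n^{(D+4)/2}=\sigma^2\Lambda.\tag{A.1}$$
By passing to subsequences, we may assume that $\Lambda$ either is bounded or tends to infinity.

Below, $\varepsilon\in(0,1/3)$ and $\eta$ are fixed, and $\delta\asymp\delta_n$. Implied constants may depend on fixed quantities, including $\varepsilon$ and $\eta$, but not on $n$ or on the matrix under consideration. Those in terms written $O(\eta)$ do not depend on $\eta$.

With $\rho$ as in Section 4.3, let
$$\beta_l=\max(\lambda_{\lceil l/2\rceil},\rho),\qquad N=\prod_{a,l=1}^d\max(1,\lambda_a/\beta_l)^{1/2}.$$
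In Case I the $\mu_l$ can be reordered to lie between $\beta_l/2$ and $\beta_l$. In Case II, $\log(1/\delta_n)\sim(\log n)/(s+2)$. Together with (A.1) and the assumptions, this gives in both cases
$$1+\log(\lambda_1/\rho)\lesssim\Lambda\lesssim\log(1/\delta),\qquad n\prod_l(\delta/\beta_l)^{1/2}\asymp\Lambda/\delta^2,\tag{A.2}$$
and
$$2\log N\sim\Lambda\quad\text{if }\Lambda\to\infty.\tag{A.3}$$

Call a symmetric matrix $M$ *admissible* if its $l$th largest eigenvalue lies between fixed positive multiples of $\rho$ and of $\beta_l$, for every $l$. Put $\mathcal E_M=\{q_M\le\delta\}$ and $n_M=n\operatorname{vol}(\mathcal E_M)$. Then
$$n_M\asymp\frac{\Lambda}{\delta^2}\Big(\frac{\beta_1\cdots\beta_d}{|M|}\Big)^{1/2}\gtrsim\frac\Lambda{\delta^2}.\tag{A.4}$$
The diameter of $\mathcal E_M$ is $O\{(\delta/\rho)^{1/2}\}$. It is bounded, and it tends to zero in Case I.

Let $\Delta(M,M')$ be the least $x$ such that $x^{-1}M\preceq M'\preceq xM$. Transforming $M$ to the identity and comparing volumes gives the following packing bound.

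**(P)** A family of positive definite matrices with pairwise $\Delta>1+\eta$ has at most $(3x^2/\eta)^{d^2}$ members $M'$ with $\Delta(M,M')\le x$.

**Lemma 2.** *Take a nonrandom family of $\delta^{-O(1)}$ functions $\psi$, uniformly bounded on the support of $f$, a nonrandom family of $\delta^{-O(1)}$ admissible matrices, and a constant $B$. With probability tending to one, the following hold for all members of these families:*
$$\Big|\sum_k\psi(X_k)-n\int\psi f\Big|\le\delta\,n\int|\psi|f+\delta^{-3/2},\tag{A.5}$$
$$\#\{k:X_k\in B\mathcal E_M\cap B\mathcal E_{M'}\}\lesssim(n_Mn_{M'})^{1/2}\{\Delta(M,M')^{-1/4}+\delta^{1/2}\},\tag{A.6}$$
*and, with $U_k=(M/2\delta)^{1/2}X_k$, for all $x\in\mathbb R$ and $b\in\mathbb R^d$,*
$$\sum_k(1-\|U_k\|^2)_+(x+b^TU_k)^2\gtrsim n_M(x^2+\|b\|^2).\tag{A.7}$$

**Proof.** Bernstein's inequality and a union bound give deviations $O\{(yn\int|\psi|f)^{1/2}+y\}$ with $y=\log(1/\delta)$. This implies (A.5).

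Next, $\mathcal E_M\cap\mathcal E_{M'}\subset\mathcal E_{(M+M')/2}$. If $x_1,\dots,x_d$ are the eigenvalues of $M^{-1}M'$, then
$$\frac{n\operatorname{vol}(\mathcal E_{(M+M')/2})}{(n_Mn_{M'})^{1/2}}=\prod_l\Big(\frac{2\sqrt{x_l}}{1+x_l}\Big)^{1/2}\le\sqrt2\,\Delta(M,M')^{-1/4}.$$
So (A.6) follows from (A.4) and from (A.5) applied to indicators.

Finally, $f\ge f(0)/2$ on a fixed small multiple of $\mathcal E_M$. Hence (A.7) holds for the expectation of its left side. By (A.5), the coefficients of this quadratic form differ from their expectations by $O(\delta^{1/2}n_M)$. □

From now on we work on the event of Lemma 2 for the families that occur, and condition on the design.

#### A.4.2 Upper Bound

**Proof of Theorem 6.** If $\|O-O_i\|\le\eta\rho/(2\lambda_1)$, then $OCO^T\preceq A_i$. Thus $\mathcal C^*\subset\bigcup_i\mathcal C(A_i)$, and $\log|\mathcal I|\lesssim\Lambda$ by (A.2). By Weyl's inequality, the $l$th eigenvalue of $\bar A_{ij}$ lies between $\eta\rho$ and $\lambda_{\lceil l/2\rceil}+\eta\rho\le2\beta_l$. So $M=\bar A_{ij}$ is admissible.

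By (A.7), the coefficients of the $Y_k$ in $T_{ij}$ are $O(1/n_M)$. They vanish outside $\mathcal E_M$, which contains $O(n_M)$ design points. If $m\in\mathcal C(A_i)$, then $T_{ij}$ has bias $O(\delta)$, because $A_i\preceq2M$. Its variance is $O(\delta^2/\Lambda)$ by (A.4). Since $T_{ij}=T_{ji}$, we have $\min_jT_{ij}\le\widetilde m\le\max_jT_{ij}$. The Gaussian maximal inequality now yields
$$\sup_{m\in\mathcal C^*}\mathrm E|\widetilde m-m(0)|^4\lesssim\delta^4.\tag{A.8}$$
This proves Theorem 6, and with it the upper bound on the order in Theorem 4. □

For the exact constant, let $\Lambda\to\infty$ and $\delta=(1+\varepsilon)\delta_n$. We proceed in five steps.

**Step 1: labels and kernels.** Among the matrices $(1+\eta)\bar A_{ij}$, choose a maximal subfamily $\mathcal M$ with pairwise $\Delta>1+\eta$. Then we can assign labels $M_{ij}=M_{ji}\in\mathcal M$ with
$$\bar A_{ij}\preceq M_{ij}\preceq4\bar A_{ij}.$$

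For $M\in\mathcal M$, we minimize $\|g\|_n$ over the convex set $\mathcal G_M=\{g\in\mathcal C(M):g(0)\ge\delta\}$. By scaling, we may take $g(0)=\delta$. For a given affine part, soft thresholding minimizes $|g|$ at every point. It therefore suffices to consider
$$g_{M,b}(u)=\delta\operatorname{soft}(1+b^TU,\|U\|^2),\qquad U=(M/2\delta)^{1/2}u.$$

On $\mathcal E_M$ we have $|g_{M,b}|\ge\delta(|b^TU|-2)$. By (A.6) and (A.7), there are positive constants $c_1,c_2$ with
$$\|g_{M,b}\|_n\ge\delta n_M^{1/2}(c_1\|b\|-c_2),\qquad\|g_{M,0}\|_n\le c_2\delta n_M^{1/2}.$$
Hence a minimizer $g_M=g_{M,b}$ exists, and $\|b\|\le B_0$ for a constant $B_0$.

For $\|b\|\le B_0$, the function $g_{M,b}/\delta$ is bounded and Lipschitz in $b$. It vanishes outside $(B_0+1)\mathcal E_M$, and it is at least $1/2$ on a fixed small multiple of $\mathcal E_M$. Apply (A.5) to $(g_{M,b}/\delta)^2$ for $b$ in a $\delta$-net of this ball. We obtain, uniformly in $M$,
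$$\tau_M^2:=\frac{\|g_M\|_n^2}{\sigma^2}=\{1+o(1)\}\frac n{\sigma^2}\int g_M^2f\asymp\delta^2n_M.\tag{A.9}$$

**Step 2: the signal strength.** We claim that, uniformly in $M\in\mathcal M$ and $\|b\|\le B_0$,
$$\int g_{M,b}^2f\ge\{1-O(\eta)-o(1)\}\,a_Df_*\Pi^{-1/2}\delta^{(D+4)/2}.\tag{A.10}$$

In Case I, $f=f(0)+o(1)$ on the support of $g_{M,b}$. The integral $\int g_{M,b}^2$ is convex and even in $b$. It is thus smallest at $b=0$, where (1.1) evaluates it. Fiedler (1971) proved that nonnegative definite matrices $A,A'$ with decreasingly ordered eigenvalues $\alpha_l,\alpha_l'$ satisfy $|A+A'|\le\prod_l(\alpha_l+\alpha'_{d+1-l})$. Since $\rho\le2\mu_l$, this gives
$$|M|\le(1+\eta)^d\prod_l(\mu_l+\eta\rho)\le\{1+O(\eta)\}\Pi,$$
and (A.10) follows.

In Case II, $M=(1+\eta)(FF^T+\eta\delta_nI)$. Here $F$ has $2s$ columns, whose squared lengths are $\lambda_1/2,\dots,\lambda_s/2$, each taken twice. Let $V$ be a subspace of dimension $d-2s$ orthogonal to these columns. Let $M'$ be the restriction of $(1+\eta)(FF^T+\eta I)$ to $V^\perp$. Then $M'\succeq\eta I$, and Hadamard's inequality gives $|M'|\le\{1+O(\eta)\}\Pi$.

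Let the support of $f$ lie in the ball of radius $r_0$, and write $u=v+w$ with $v\in V$ and $w\in V^\perp$. For $\|v\|\le r_0$,
$$q_M(u)\le q_{M'}(w)+r_0^2\eta\delta,\qquad 1+b^TU=1+b_1^Tv+b_2^Tw,$$
where $b_1\in V$ and $\|b_1\|\le B_0$. Put $x(v)=(|1+b_1^Tv|-r_0^2\eta)_+$.

Restrict the integral to $\|v\|\le r_0$ and $q_{M'}(w)\le\delta x(v)$. On this set $\|w\|=O(\delta^{1/2})$, so $f(u)\ge\{f(v)-o(1)\}_+$. After this replacement, averaging over $\pm w$ and using the convexity of $y\mapsto(|y|-z)_+^2$ shows that dropping $b_2$ can only decrease the integral. By (1.1),
$$\int g_{M,b}^2f\ge a_D|M'|^{-1/2}\delta^{s+2}\Big\{\int_Vx(v)^{s+2}f(v)\,dv-o(1)\Big\}.$$
By Minkowski's inequality and (4.2), the last integral is at least $f_*-O(\eta)$. This proves (A.10).

Since $(D+4)/2\ge3$, relations (A.1), (A.9) and (A.10) allow us to fix $\eta$ so small that, for large $n$,
$$4\tau_M^2\ge(1+3\varepsilon)\Lambda\qquad\text{for all }M\in\mathcal M.\tag{A.11}$$

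**Step 3: the array.** Fix $t\in\mathbb R$ and a pair $(i,j)$, and write $M=M_{ij}$. Let $m\in\mathcal C(A_i)$ with $m(0)\ge t+\delta$, and $m'\in\mathcal C(A_j)$ with $m'(0)\le t-\delta$. Then $(m-m')/2\in\mathcal G_M$, and the minimality of $g_M$ gives $\langle g_M,m-m'\rangle_n\ge2\|g_M\|_n^2$. Hence there is a number $o_{ij}$ such that
$$Z_{ij}=\frac{\sum_kg_M(X_k)Y_k-o_{ij}}{\sigma\|g_M\|_n}$$
has mean at least $\tau_M$ under every such $m$, and at most $-\tau_M$ under every such $m'$. Its noise is standard normal and depends on $(i,j)$ only through $M$.

We are thus in the setting of Section 3. For $m\in\mathcal C^*$, the inequality $m(0)\ge t+\delta$ implies $H_+$, and $m(0)\le t-\delta$ implies $H_-$.

Condition (a) of Theorem 3 holds by (A.11). By (A.6) and (A.9),
$$|\operatorname{Cov}(\xi_M,\xi_{M'})|\lesssim\Delta(M,M')^{-1/4}+\delta^{1/2}.$$
In view of (A.2), this is eventually below $\Lambda^{-5}$ whenever $\Delta(M,M')>\Lambda^{24}$. So (P) gives condition (b).

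**Step 4: counting the labels of a line.** By symmetry it suffices to check (c) for a row $i$. A label with $|M|<\Lambda^{-1}\beta_1\cdots\beta_d$ has $\tau_M^2\gtrsim\Lambda^{3/2}$, by (A.4) and (A.9). There are only $e^{O(\Lambda)}$ labels, so these contribute $o(1)$ to the sum in (c).

For any other label $M$ of the row, the $l$th eigenvalue is $\gtrsim\beta_l/\Lambda$, by admissibility. Choose one $j$ with $M_{ij}=M$. Let $\mathcal B_M$ be the set of $d\times d$ matrices $P$ whose columns satisfy
$$\|P_a\|\le1,\qquad(\lambda_a+\eta\rho)P_a^TM^{-1}P_a\le1/(8d).$$
For each column, inscribe a box aligned with the eigenvectors of $M$. Since $\eta\rho\le\beta_l$, this shows that
$$\operatorname{vol}(\mathcal B_M)\gtrsim\prod_{a,l}\Big\{\frac{\beta_l}{\Lambda(\lambda_a+\beta_l)}\Big\}^{1/2}\gtrsim\frac{\Lambda^{-d^2/2}}N.$$

If $P\in\mathcal B_M$, then $PHP^T\preceq M/8\preceq\bar A_{ij}/2$. Put $W=O_j+P$ and $A'=(A_i+WHW^T)/2$. By the triangle inequality,
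$$|(u^TA'u)^{1/2}-(u^T\bar A_{ij}u)^{1/2}|\le(u^TPHP^Tu/2)^{1/2}\le\tfrac12(u^T\bar A_{ij}u)^{1/2}.$$
Hence $\Delta(A',M)\le16$. As $A'$ depends only on $i$ and $W$, the bound (P) shows that each $W$ lies in $O(1)$ of the sets $O_j+\mathcal B_M$. All these sets lie in a fixed ball. Their number is therefore
$$O(N\Lambda^{d^2/2})=\exp[\{1+o(1)\}\Lambda/2],$$
by (A.3). By (A.11), and since $\varepsilon<1/3$, each of the corresponding labels contributes at most $\exp\{-(1+\varepsilon)\Lambda/2\}$. Thus (c) holds.

**Step 5: from tests to an estimator.** Run the test of Theorem 3 at each $t$ in the grid $\varepsilon\delta\mathbb Z$. Fix $G\ge2$. Let $\widehat m$ be the largest grid point within $2G\delta$ of $\widetilde m$ at which the test decides for $H_+$, and put $\widehat m=\widetilde m$ if there is none.

The number of grid points with $\delta\le|t-m(0)|\le3G\delta$ is bounded. So all the tests at these points are correct with probability $1-o(1)$, uniformly over $\mathcal C^*$. There are three possibilities.

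- If these tests are correct and $|\widetilde m-m(0)|\le G\delta$, then $|\widehat m-m(0)|\le(1+\varepsilon)\delta$.
- If one of them errs and $|\widetilde m-m(0)|\le G\delta$, then $|\widehat m-m(0)|\le3G\delta$.
- If $|\widetilde m-m(0)|>G\delta$, then $|\widehat m-m(0)|\le3|\widetilde m-m(0)|$. By (A.8), this event contributes $O(\delta^2/G^2)$ to the risk.

Averaging over the auxiliary randomization does not increase the risk. Therefore
$$R(n,\mathcal C^*)\le\{(1+\varepsilon)^4+O(G^{-2})+o(1)\}\delta_n^2.$$
Letting $G\to\infty$ and then $\varepsilon\to0$ gives the upper bounds in Theorems 4 and 5. □

#### A.4.3 Lower Bound

We use Lemma 1. In Case I take $\varphi\equiv\delta$. In Case II let $(V,b)$ attain (4.2), and take $\varphi(u)=\delta(1+b^Tu)$. Since $\mathcal C^*$ is rotation invariant, we can choose orthonormal coordinates in which $V$ is the null space of $M_J$.

If $\Lambda$ is bounded, we are in Case I and take $\delta=\delta_n$. By (1.1) and (A.1), $\|g_J\|_n=O_P(1)$. The Bayes risk in Appendix A.2 then shows that $\delta_n^2/R(n,\mathcal C^*)=O_P(1)$.

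Now let $\Lambda\to\infty$ and $\delta=(1-\varepsilon)\delta_n$. For small $\eta$, put
$$\mathcal W=\{W:\|W\|\le1,\ \|W-J\|\le\eta\}.$$
This set has positive Lebesgue measure and does not depend on $n$.

**Size of the alternatives.** Consider Case I. By the Cauchy–Binet formula, $|M_W|$ is a combination of the squared $d\times d$ minors of the block matrix $(I\ \ W)$, with nonnegative coefficients that depend only on $C$. At $W=J$ these minors are $0$ or $\pm1$. Hence $|M_W|\ge\{1-O(\eta)\}\Pi$ on $\mathcal W$, uniformly in $C$. By Weyl's inequality, the $l$th eigenvalue of $M_W$ is at most $\beta_l$. The determinant bound then forces it to be $\asymp\beta_l$. So the support of $g_W$ shrinks to the origin, and
$$\int g_W^2f=\{1+o(1)\}\,a_df(0)|M_W|^{-1/2}\delta^{(d+4)/2}.$$

In Case II, $M_W$ has rank exactly $2s$ on $\mathcal W$. Its null space $V_W$ and the product $\Pi_W$ of its nonzero eigenvalues are continuous in $W$, with $V_J=V$ and $\Pi_J=\Pi$. On the support of $f$, the function $g_W$ vanishes beyond distance $O(\delta^{1/2})$ from $V_W$. Integrating first over $V_W^\perp$ by means of (1.1) gives, uniformly in $W$,
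$$\int g_W^2f=a_D\Pi_W^{-1/2}\delta^{s+2}\Big\{\int_{V_W}|1+b^Tv|^{s+2}f(v)\,dv+o(1)\Big\}.$$

In both cases, (A.1) allows us to fix $\eta$ so small that, for large $n$,
$$4n\sigma^{-2}\int g_W^2f\le(1-\varepsilon)^2\Lambda\qquad\text{for all }W\in\mathcal W.\tag{A.12}$$

Furthermore, $\widetilde M_W=M_W+\rho I$ has $l$th eigenvalue $\asymp\beta_l$. It is thus admissible, with $n_{\widetilde M_W}\asymp\Lambda/\delta^2$. On the support of $f$ we have $|g_W|\lesssim\delta$, and $g_W$ vanishes outside a fixed multiple of $\mathcal E_{\widetilde M_W}$.

**Number of alternatives.** Fix $W\in\mathcal W$, and let $W'\in\mathcal W$ satisfy $\Delta(\widetilde M_W,\widetilde M_{W'})\le\Lambda^8$. The columns of $W'$ then obey $\lambda_aW_a'W_a'^T\preceq2\Lambda^8\widetilde M_W$. So the coordinate of $W_a'$ along the $l$th eigenvector of $\widetilde M_W$ is at most $\min\{1,2\Lambda^4(\beta_l/\lambda_a)^{1/2}\}$ in absolute value. The set of such $W'$ therefore has volume $O(\Lambda^{4d^2}/N)$.

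By a greedy choice and (A.3), we find $N'=\exp[\{1+o(1)\}\Lambda/2]$ matrices in $\mathcal W$ with $\Delta(\widetilde M_W,\widetilde M_{W'})>\Lambda^8$ for all distinct pairs. For these matrices, (A.5), (A.6) and (A.12) give
$$\frac{4\|g_W\|_n^2}{\sigma^2}\le(1-\varepsilon)\Lambda,\qquad|\langle g_W,g_{W'}\rangle_n|\lesssim\Lambda(\Lambda^{-2}+\delta^{1/2})\to0\quad(W\ne W').\tag{A.13}$$

**The mixture.** We finish with the usual truncated second moment argument; see Ingster and Suslina (2003). Let $\mathrm E_0$ denote expectation under $m_0$, and let $L_W$ be the likelihood ratio of $m_W$ to $m_0$. Put
$$\theta=\exp\{(1-\varepsilon/2)\Lambda/2\}=o(N'),\qquad\bar L=\frac1{N'}\sum_WL_W1\{L_W\le\theta\}.$$

Under $m_W$, the variable $\log L_W$ is normal with mean at most $(1-\varepsilon)\Lambda/2$ and variance at most $\Lambda$. Thus $L_W\le\theta$ with probability tending to one under $m_W$, and so $\mathrm E_0\bar L\to1$. By (A.13),
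$$\mathrm E_0\bar L^2\le\frac\theta{N'}+\max_{W\ne W'}\exp\{4\langle g_W,g_{W'}\rangle_n/\sigma^2\}\to1.$$
Hence $\bar L\to1$ in mean square.

Give prior mass $1/2$ to $m_0$, and spread the rest evenly over the $m_W$. The Bayes risk of any estimator $T$ is at least
$$\tfrac12\mathrm E_0\{(T+\delta)^2+\bar L(T-\delta)^2\}\ge\delta^2\,\mathrm E_0\min(1,\bar L)=\{1-o(1)\}(1-\varepsilon)^2\delta_n^2.$$
Since $\varepsilon$ is arbitrary, Theorems 4 and 5 are proved. □

**Proof of the Remark.** Let $\chi:[0,\infty)\to[0,1]$ be infinitely differentiable, equal to $1$ near $0$ and to $0$ on $[2,\infty)$, with $|\chi'|\le1$. Write $\chi_A=\chi(q_A/2\delta)$. Replace the functions of Lemma 1 by
$$m_0=\delta-2\delta\chi_C,\qquad g_W=\delta\chi_C\chi_{WCW^T},\qquad m_W=m_0+2g_W.$$
Then $0\le m_0+\delta\le q_C$ and $0\le\delta-m_W\le q_{WCW^T}$, so the conclusions of Lemma 1 still hold.

For $A=C$ and $A=WCW^T$ we have $\|Au\|^2\le2\lambda_1q_A(u)$. The first two derivatives of $\chi_A$ are thus $O\{(\lambda_1/\delta)^{1/2}\}$ and $O(\lambda_1/\delta)$, and the Hessians of $m_0$ and $m_W$ are $O(\lambda_1)$.

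Finally, $0\le g_W\le(5\delta-q_{M_W})_+$. Hence (A.12) and the support properties hold when $\delta$ is a sufficiently small fixed multiple of $\delta_n$. The rest of the argument is unchanged. □
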